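# Ballistic Blind Search with High Probability from O(log log L) Cue per Site

Claude

*Autonomous unpublished manuscript*

**Abstract.** A searcher on a one-dimensional lattice must reach a target $L$ sites away, using a supply $\rho L$ of a repulsive cue that carries no directional information. It is *blind* if the amount released at each step is fixed in advance. For large $L$ and $3300\log\log L\le\rho\le\log L$, we construct a blind schedule that arrives within $L+Le^{-\rho}(\log L)^{O(1)}$ steps with high probability. When $Le^{-\rho}\to\infty$, the delay beyond $L$ is optimal up to the logarithmic factor, even among searchers that know their entire trajectory. Informed protocols that deposit only on first visits need at least $L^{5/4-o(1)}$ steps with high probability when $\rho=o(\log L)$. Our schedule is pulsed: it writes the direction of travel into the trail and corrects U-turns that the searcher cannot observe. Blind and informed mean delays agree to the same accuracy if the supply is constrained on average. The construction does not cover bounded $\rho$, or the mean search time under a strict cap.

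---

Random searches can be accelerated by intermittency [1], resetting [2], or memory stored in a chemical trail [3]. Meyer [4,5] recently asked how the underlying resource should be spent when it is finite. For a repulsive cue without directional information, he found a large gap between informed and blind searchers. The best informed first-visit protocol lowers the mean search time exponentially in the supply, whereas a two-parameter family of blind schedules gives only mild gains. Here we ask how much of this gap is unavoidable. We show that, for search times attained with high probability, it essentially closes once the supply per site exceeds a constant times $\log\log L$.

The dynamics is the "true" self-avoiding walk [6], whose bond version with steady deposition spreads on the sub-ballistic scale $t^{2/3}$ [7]. Directed motion can arise when the interaction is changed [8], or when conductances are modified at prescribed places and times [9]. A blind searcher can do neither, since it controls only how much cue it releases at its unknown position. We borrow two general ideas: asymmetric profiles rectify motion [10], and scheduled correction can protect a bit in a noisy one-dimensional system. The second is due to Tsirelson [11], with autonomous constructions by Gács and by Çapuni and Gács [12,13]. Those works design the local rule, whereas ours is imposed. The bit to be protected is the direction of travel.

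We use model III of Ref. [4], with unit lattice spacing and $\beta=1$. The searcher starts at $X_0=0$ on $\{0,1,2,\dots\}$, in a field $c\equiv0$. At step $t$ it adds $\delta_t\ge0$ to $c(X_t)$ and then jumps from $x=X_t$ with probabilities

$$
P(x\to x\pm1)=\left[1+e^{\pm(c(x+1)-c(x-1))}\right]^{-1}. \tag{1}
$$

From $0$ it jumps to $1$. The search time $\tau$ is the hitting time of $L$, and $\tau-L\ge0$ is the *delay*.

A protocol has supply $\rho L$ if $\sum_{t<\tau}\delta_t\le\rho L$ on every trajectory. In an *informed* protocol, $\delta_t$ may depend on the whole past and on independent randomness. In a *blind* protocol, $(\delta_t)$ is a deterministic sequence. Throughout, $L$ exceeds an absolute constant, logarithms are natural, and $\mu=Le^{-\rho}$. All proofs are in the End Matter.

*Informed strategies* – Even a fully informed searcher sometimes steps backwards on reaching a new site. This limits every protocol.

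**Theorem 1.** *For $0\le\rho\le\log L$, every informed protocol with supply $\rho L$ satisfies $P(\tau<L+\mu/4)\le e^{-\mu/24}$.*

The informed protocols optimized in Ref. [4] deposit a prescribed amount on the first visit to each site, and nothing on later visits. At small supply, these *first-visit* protocols are far from that limit.

**Theorem 2.** *Every first-visit protocol with supply $\rho L$ satisfies*

$$
P\left(\tau<\tfrac1{36}L^{5/4}e^{-4\rho}\right)\le100\,e^{4\rho}L^{-1/4}.
$$

*Blind strategies* – Under steady release at rate $\rho$, U-turns on new ground occur about once in $e^\rho$ steps. A reversed searcher, however, can run back along its trail as persistently as it advanced. Our main result reduces the cost of a U-turn to a power of $\log L$.

**Theorem 3.** *For $3300\log\log L\le\rho\le\log L$, there is a blind protocol with supply $\rho L$ such that*

$$
P\left(\tau\le L+(\log L)^{1100}\mu\right)\ge1-e^{-(\log L)^2/2}.
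$$

We draw the schedule at random, independently of the walk, and then fix a good realization. Write $\delta_t=ha_t$, with $h=(\rho-1)/3$ and an integer *level* $a_t\ge3$. Put

$$
\begin{gathered}
K=\lceil(\log L)^2\rceil,\quad w=5K,\quad H=K^3,\quad p=K^{-500},\\
R=K^{533},\quad Z=K^{535},\quad n=K^{540},\quad T=K^{542}.
\end{gathered}
$$

The assumption on $\rho$ gives $e^{-h}\le1/T$. The schedule consists of independent *rounds*, each a long cruise followed by a short repair.

The **cruise** has $n$ slots of $w$ steps. A plain slot has constant level $3$. A *tooth of size $k$* is a slot with levels

$$
3,\ 4,\ 5,\ \dots,\ 4k+3,\ 2k+3,\ 3,\ \dots,\ 3 .
$$

Independently, slot $j=0,\dots,n-1$ is:

- a *valve*, meaning a tooth of size $1$, with probability $p_j=(2-j/n)p$;
- a *beacon*, meaning a tooth of size $K$, with probability $K^{-520}$;
- plain otherwise.

In the first $K^{536}$ slots, called the *guard*, all levels are raised by $K$.

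The **repair** changes levels by *ramps*. At each step of a ramp, the level moves one unit towards its goal with probability $p$. The repair begins with a ramp from $3$ to $H$, and then repeats the following pair $20K$ times:

- A *coast* holds level $H$ for a number of steps uniform in $\{Z+1,\dots,2Z\}$.
- A *probe* ramps down to $3K$, holds that level for $R$ steps, and ramps back to $H$.

To see how this works, suppose the searcher always steps to its lower neighbor. A valve leaves the trail $\dots,6,7,5,3,3,\dots$. Returning at level $3$, the searcher compares $5$ with $6$ and continues, then compares $7$ with $6$ and turns. It leaves $\dots,6,7,8,9,9,\dots$, which no longer obstructs it. A valve is thus a mirror that works once.

A reversed searcher also lays valves, facing the wrong way. Because $p_j$ decreases, it lays too few to offset the older ones, and it never retreats more than $R$ sites. The repair therefore needs to cover only a short distance and can afford high levels. A coast passes over all obstacles. In a probe on undisturbed trail, beacons reflect a searcher heading left and let through one heading right.

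*Relative performance* – For $\rho=\theta\log L$ with fixed $0<\theta<1$, Theorems 1 and 3 show that the optimal median delay is

$$
L^{1-\theta+o(1)}
$$

for blind and informed searchers alike. For $\rho=3300\log\log L$, the blind searcher arrives in $(1+o(1))L$ steps with high probability, while every first-visit protocol needs at least $L^{5/4-o(1)}$. A large supply $\rho$ per site thus sustains ballistic blind motion over $\exp(e^{\rho/3300})$ sites, compared with the persistence length $e^\rho$ of steady release.

The comparison extends to means if rare trajectories may overspend.

**Corollary.** *Let $\rho$ be as in Theorem 3, and require only $E\sum_{t<\tau}\delta_t\le\rho L$. Then every informed protocol has $E\tau\ge L+2\mu/3$, and some blind protocol has $E\tau\le L+(\log L)^{1100}\mu$.*

*Outlook* – A cue with no direction of its own can acquire one from the timing of its release. In the range of Theorem 3, this replaces positional information at an extra cost of $O(\log\log L)$ per site. The constants are very large, so the result is asymptotic and not a practical protocol. It does not contradict Refs. [4,5], which study the mean under a strict cap, where rare trapped trajectories can dominate. We do not know whether a bounded supply per site can make a blind searcher ballistic.

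## End Matter

Constants in $O(\cdot)$ are absolute. Let $\xi_i\in[0,b]$ be adapted, with conditional means $m_i$. By convexity, $\exp[\sum(\xi_i-2m_i)/b]$ and $\exp[\sum(m_i/2-\xi_i)/b]$ are supermartingales. Hence each of

$$
\sum\xi_i\le2\sum m_i+bu,\qquad \sum m_i\le2\sum\xi_i+2bu \tag{2}
$$

holds for all partial sums simultaneously, with probability at least $1-e^{-u}$. We may therefore impose these events first and bound the sums pathwise afterwards.

We also use Freedman's inequality [14]. A martingale started at $0$, with increments bounded by $1$ and total conditional variance at most $v$, reaches absolute value $u$ with probability at most $2e^{-u^2/(2v+2u)}$.

*Proof of Theorem 1* – The field is bounded, so $\tau<\infty$ almost surely. For $1\le x<L$, let $b_x$ be the value of $c(x-1)$ on first arrival at $x$. The next step is backwards with conditional probability $\phi(b_x)=(1+e^{b_x})^{-1}$. Since $\sum b_x\le\rho L$, and $\phi$ is convex and decreasing on $[0,\infty)$,

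$$
\sum_x\phi(b_x)\ge(L-1)\,\phi\!\left(\frac{\rho L}{L-1}\right)\ge\mu/3. \tag{3}
$$

Each backward step adds $2$ to the delay. Apply the second inequality in (2) with $u=\mu/24$. ∎

*Proof of Theorem 2* – Let $c_i$ be the prescribed amounts, $r_i=e^{c_i+c_{i+1}}$ and $\ell=\lceil L^{1/4}\rceil$. We may assume $e^{4\rho}\le\ell$.

Stage $j$ runs from the first visit to $j$ until the first visit to $j+1$. The stages are independent. Stage $j$ is a reversible walk with resistance $r_i$ on $(i,i+1)$ for $i<j$, and $e^{c_j}$ on $(j,j+1)$.

Let $\nu_{ij}$ count the jumps $i\to i+1$ in stage $j$, and put $\Omega_{ij}=r_i+\dots+r_{j-1}+e^{c_j}$. By the gambler's ruin formula, $\nu_{ij}>0$ with probability $e^{c_j}/\Omega_{ij}$, and it is then geometric with mean $\Omega_{ij}/r_i$. Consequently

$$
E\min(\nu_{ij},\ell^3)\ge\tfrac12\min\left(e^{c_j}/r_i,\ \ell^3e^{c_j}/\Omega_{ij}\right).
$$

At least $L/3$ indices $i<L-\ell$ have $r_i\le e^{4\rho}$. For such an $i$, take $j=i+1,\dots,i+\ell$, stopping after the first $j$ with $e^{c_j}>\ell$ if there is one. These $j$ satisfy $\Omega_{ij}\le\ell^3+2\ell e^{c_j}$. Each expectation above is then at least $\frac16e^{-4\rho}\min(e^{c_j},\ell)$, and their sum is at least $\ell e^{-4\rho}/6$.

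Thus

$$
S=\sum_{j<L}\ \sum_{0<j-i\le\ell}\min(\nu_{ij},\ell^3)\le\tau
$$

has mean at least $L\ell e^{-4\rho}/18$. It is a sum over $j$ of independent terms in $[0,\ell^4]$, so $\operatorname{Var}S\le\ell^4ES$. Chebyshev's inequality gives $P(S<ES/2)\le72\ell^3e^{4\rho}/L$. ∎

*Local dynamics* – We now measure $c$ in units of $h$. For $t\ge1$, let $s_t=X_t-X_{t-1}$, and let $c_t$ be the field before the deposit at step $t$. The edge just crossed is *behind* the searcher, and the other edge at $X_t$ is *ahead*.

Define the *slope* $d_t(x,x+1)=c_t(x+1)-c_t(x)$, with $s_ta_{t-1}$ added on the edge behind. Then $d_1\equiv0$. For $X_t\ge1$, set $G_t=s_t[d_t(\text{behind})+d_t(\text{ahead})]$, so that

$$
c_t(X_t+s_t)-c_t(X_t-s_t)=G_t-a_{t-1}. \tag{4}
$$

Step $t$ is a *pass* if $s_{t+1}=s_t$, and a *turn* otherwise. Direct substitution gives two update rules:

- A pass adds $s_t(a_t-a_{t-1})$ to the slope behind.
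- A turn adds $-s_ta_{t-1}$ behind and $-s_ta_t$ ahead.

A *fault* is a jump to the strictly higher of the two neighbors. It is *major* if the difference is at least $K$. By (4), a step without a fault is a pass if $G_t<a_{t-1}$ and a turn if $G_t>a_{t-1}$. Equality is a *tie*, decided by a fair coin.

The *charge* of step $t$ is $|a_t-a_{t-1}|$, plus $2K$ if the step is a fault.

**Lemma.** *A step that is not a major fault increases $\sum|d|$ over its two edges by at most its charge. An uncharged pass leaves $d$ unchanged. An uncharged turn either lowers $\sum d^2$ by at least $1$, or is a tie and exchanges the two values of $|d|$.*

*Proof.* Passes are immediate. By symmetry, consider a turn with $s_t=1$, and write $a=a_{t-1}$. Apart from a change of size $|a_t-a|$, it maps the slopes $(u,v)$ to $(u-a,v-a)$. The identity $|u|+|v|=\max(|u+v|,|u-v|)$ shows that this raises $|u|+|v|$ by at most $2(a-u-v)^+$. That quantity vanishes without a fault, and is below $2K$ without a major fault. The sum of squares changes by $-2a(u+v-a)$. At a tie the image is $(-v,-u)$. ∎

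*One round* – Call a site *new* at the moment of its first visit.

**Proposition.** *With probability $1-O(Ke^{-K})$, a round started at the origin in the empty field has the following properties. Its duration $\Theta$ lies in $[5K^{541},T]$, and its levels sum to at most $3\Theta+O(K^{539})$. The searcher never returns to $0$, and it ends at a new site.*

*Proof.* Let $t^*$ be the end of the round or the first return to $0$, whichever comes first. We consider the walk up to $t^*$. Every use of (2) has $u=K$, and the events discarded below have total probability $O(Ke^{-K})$.

**Step 1: counts.** By (2) and a union bound, we may assume that:

- every ramp lasts at most $R$ steps;
- there are at most $5K^{40}$ valves and $3K^{20}$ beacons;
- every cruise interval of at least $R/2$ steps contains a whole beacon slot.

For the last item, a given interval fails with probability at most $e^{-K^{12}/15}$. The repair then lasts at most $41K^{536}$ steps, and the claims about $\Theta$ and the sum of levels follow.

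A fault has conditional probability at most $1/T$, and a major fault at most $T^{-K}$. We may thus assume that there are at most $K+2$ faults, none of them major.

A *source* is a tooth, a unit move of a ramp, the end of the guard, or a fault. It is located at the searcher's position when it begins. Each source accounts for charge at most $8K$, all spent within distance $w$ of it.

Put $N=K^{41}$. The number of sources and the total charge are both at most $N/2$. The Lemma gives $\sum|d|\le N/2$. Since the field vanishes far to the right, $c\le N/2+H\le N$. Every visit deposits at least $3$, so

$$
\text{each site is visited at most }N\text{ times.} \tag{5}
$$

**Step 2: nonzero slopes stay near sources.** Turns can transport slopes, and we use the randomness of ties to limit this. Let $U$ be the set of edges that ever have nonzero slope. Put $\ell=\sqrt T=K^{271}$ and

$$
f_t(e)=\big(\ell-\operatorname{dist}(e,\operatorname{supp}d_t)\big)^+,\qquad
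\Delta_t=\sum_e\big(f_t(e)-f_{t+1}(e)\big)^+ .
$$

Each $e\in U$ has $f_t(e)=\ell$ at some time, and $\sum_ef_{t^*}(e)\le N\ell^2$. Therefore

$$
\ell|U|\le N\ell^2+\sum_{t<t^*}\Delta_t. \tag{6}
$$

There are at most $N$ charged steps. Only these can raise $\sum d^2$, which never exceeds $N^2$. By the Lemma, at most $N^3$ uncharged turns are not ties. Each step of either kind has $\Delta_t\le2\ell^2$.

Any other change of support occurs at an *opportunity*, meaning a tie with $a_t=a_{t-1}$ at which exactly one adjacent edge $e$ has nonzero slope. Let $\gamma_t$ count the consecutive zero edges beyond $e$, on the side away from $X_t$, capped at $\ell$. A turn moves the nonzero slope by one edge, so $\Delta_t\le\gamma_t+1$.

If $\gamma_t\ge1$, call the opportunity an *escape* when the next two jumps cross $e$ and then the first of these zero edges. An escape has conditional probability at least $1/4$. If $e$ is ahead, it requires passing two ties. If $e$ is behind, it requires turning at a tie, which sets $d(e)=0$, and then passing with $G=0$.

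After an escape at time $t$, the searcher runs straight between zero edges at times $t+2,\dots,t+\gamma_t$, unless a fault occurs. None of these times is an opportunity. Hence escapes at times of one parity satisfy $\sum\gamma_t\le T+(K+3)\ell$.

For each parity, apply the second inequality in (2) to $\gamma_t\mathbf 1_{\text{escape}}$, revealing two steps at a time. This gives $\sum(\gamma_t+1)=O(T)$ over all opportunities. By (6),

$$
|U|=O(N^3\ell)=O(K^{394}).
$$

An edge enters $U$ either at a charged step or next to an edge already in $U$. So every turn, and every step that changes $d$, takes place within $|U|+w$ of a source.

Put $\Lambda=K^{400}$. Define *zones* as the connected components of the union of the real intervals $[y-\Lambda,y+\Lambda]$, over all source locations $y$. Both edges of every step that changes $d$ lie in one zone. By the Lemma, $\sum|d|$ in a zone never exceeds the charge spent there so far.

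**Step 3: few sources share a zone.** Call a source *crowded* if it is a fault, is the end of the guard, or begins within $2\Lambda$ of an earlier source. By (5), the searcher spends at most $N^2(4\Lambda+1)$ steps within $2\Lambda$ of sources. At each step, a tooth or ramp move begins with conditional probability at most $3p$. The product of these bounds is below $1$. By (2), we may assume that at most $3K$ sources are crowded.

Uncrowded sources are more than $2\Lambda$ apart, so no two are consecutive within a zone. Zones with more than one source therefore contain at most $9K$ sources in total. In particular,

$$
|G_t|\le72K^2\le H-K. \tag{7}
$$

Call a valve *isolated* if it is the only source in its zone. All other sources together number $O(K^{20})$.

**Step 4: retreats are short.** We claim that

$$
\max_{t'\le t}X_{t'}-X_t\le R\qquad\text{for all }t\le\min(t^*,nw). \tag{8}
$$

By Freedman's inequality with $v=2K^{40}$, we may assume that for all integers $0\le x\le T$ and $J\le n$,

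$$
\Big|\sum_{j<J}\big(\mathbf 1_{\text{slot }j\text{ is a valve}}-p_j\big)\,s_{jw}\mathbf 1_{X_{jw}>x}\Big|\le K^{21}. \tag{9}
$$

The term $j=0$ is zero. Note also that the searcher moves straight right during the guard, since a backward step there would be a major fault.

Suppose (8) fails at time $t$. Choose a site $x\in[X_t,X_t+3N\Lambda]$ outside all zones. Let $V^\pm$ count the valves begun before $t$, to the right of $x$, with heading $\pm1$. We derive incompatible bounds on $V^+-V^-$.

*Upper bound.* An isolated valve is laid on zero slopes, so it is laid without turning. For heading $+1$, it leaves the slopes $1,1,1,1,-2,-2$. Any later visit to these edges in the cruise is made at level $3$ and without a fault.

A returning searcher first meets $G=2$ and passes. It then meets $G=4$ and turns, after which all six slopes equal $1$ and cause no further turn. Thus each isolated valve counted in $V^+$ has caused exactly one turn by time $t$, towards the right. By symmetry, each one counted in $V^-$ has caused at most one turn, towards the left.

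Now take any other zone, with $k$ sources. In it, $|\sum d|\le8Kk$. A turn at constant level $3$ changes $\sum d$ by $-6$ times the incoming heading. At most $wk$ other cruise steps change $d$ there, each by $O(K)$. So the numbers of rightward and leftward turns in this zone differ by $O(K^2k)$.

Since $X_0,X_t\le x$, rightward turns at sites beyond $x$ are no more numerous than leftward ones. Summing over the zones beyond $x$ yields

$$
V^+-V^-\le O(K^{22}). \tag{10}
$$

*Lower bound.* Put $J=\lfloor t/w\rfloor$ and $Y_j=(X_{jw}-x)^+$. Unless slot $j$ contains a turn or a visit to $x$,

$$
s_{jw}\mathbf 1_{X_{jw}>x}=(Y_{j+1}-Y_j)/w .
$$

By (5) and Step 2, at most $N(3N\Lambda+1)\le1/p$ slots are exceptions. Their total effect, weighted by $p_j$, is at most $4$. Using (9), $Y_0=0$ and summation by parts,

$$
V^+-V^-\ge\frac1w\sum_{j<J}p_j(Y_{j+1}-Y_j)-K^{21}-5
\ge\frac p{nw}\sum_{j\le J}Y_j-K^{21}-5 .
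$$

The searcher went beyond $x+R/2$ before time $t$. It therefore spent at least $R/4$ consecutive steps at or beyond $x+R/4$, and $\sum Y_j\ge R^2/(20w)$. This gives

$$
V^+-V^-\ge K^{24}/500-K^{21}-5,
$$

which contradicts (10) and proves (8).

The guard has length $5K^{537}$, which exceeds $4R$ plus the duration of the repair. By (8), the searcher never returns to $0$. So $t^*$ is the end of the round.

**Step 5: the repair succeeds.** After the first ramp, all levels are at least $3K$. If the searcher then reaches a new site, it moves right for the rest of the round, because a backward step would be a major fault. Suppose this never happens.

Let $z_0$ be the position at the end of the cruise, and $z_i$ the position at the start of probe $i$. By (8) and the bound on the first ramp, the searcher stays at or below $z_0+R$. By (7), every coast is straight and leaves $d$ unchanged. Every probe lasts at most $3R$ steps.

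Call probe $i$ *clean* if $z_i$ is more than $7R$ from $z_0,\dots,z_{i-1}$ and from the sites of the first $K+2$ cruise faults. Given the past, the straight extrapolation of the preceding coast ends uniformly on $Z$ sites. It violates this condition with probability at most $22K\cdot15R/Z=330/K$. By (2), we may assume that at most $2K$ probes are not clean.

Every retreat from the running maximum begins with a fault. So by (8), a site visited twice in the cruise lies within $R$ of a fault. A clean probe has $z_i<z_0-7R$, and therefore takes place on a stretch crossed exactly once in the cruise. When the probe begins, the slopes there are the successive increments of the cruise levels. Each is at most $1$. Two adjacent slopes sum to at least $-2K$, except for the pair $(-2K,-2K)$ of a beacon.

A searcher that begins a clean probe heading right meets only $G\le2$, and does not turn.

One heading left meets $G\le2K$ except at such a pair, where $G=4K$. Since its level is at least $3K$, it can first turn only at one of these pairs. It must do so by the end of the $R$ steps at level $3K$, because it meets a beacon and passing would be a major fault. If the turn is at step $t$, then

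$$
G_{t+1}\le a_{t-1}-2K+1\le a_t-K .
$$

Afterwards $G\le4$, allowing for the increments it laid while moving left. So it does not turn again in this probe.

Every clean probe therefore ends heading right, and at most $2K+1$ of the $20K$ coasts go left. The net displacement in the repair is at least

$$
(18K-1)Z-(2K+1)\,2Z-61KR>R .
$$

This contradicts the searcher staying at or below $z_0+R$. ∎

*Proof of Theorem 3* – Run successive rounds, ignoring the target. A successful round ends at a new site $x_0$, after a deposit at level $H$. The next step is to the right except with probability at most $e^{-hH}$. Until a return to $x_0$, the next round then evolves exactly like one started at the origin. So we may apply the Proposition to all rounds begun before time $2L$.

A backward step from a new site has conditional probability at most $e^{-3h}=e^{1-\rho}$. By (2), we may assume that there are at most $4e\mu+K$ such steps before time $2L$. A round without one advances at every step, and any other round adds at most $2T$ to $t-X_t$. Since $\mu\ge1$,

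$$
t-X_t\le2T(4e\mu+K)\le K^{544}\mu\qquad(t\le2L).
$$

Put $t_1=L+\lceil K^{544}\mu\rceil$. As $e^{-\rho}\le T^{-3}$, we have $t_1\le(1+K^{-2})L$, and hence $\tau\le t_1$. The cue scheduled before $t_1$ is at most

$$
3h\big(1+O(K^{-2})\big)(t_1+T)\le(\rho-\tfrac12)L. \tag{11}
$$

The total discarded probability is $O(LKe^{-K})\le e^{-K/2}$. By averaging, some fixed schedule satisfies (11) and has $P(\tau\le t_1)\ge1-e^{-K/2}$. Set its deposits to zero from $t_1$ on. Finally, $t_1+1\le L+(\log L)^{1100}\mu$. ∎

*Proof of the Corollary* – For the lower bound, assume $E\tau<\infty$. By Jensen's inequality, (3) holds in expectation, so $E\tau\ge L+2\mu/3$.

For the upper bound, continue the schedule of Theorem 3 from $t_1$ in blocks of $3L$ steps. If $S$ is the total scheduled before a block, release $i(S+L)$ at its $i$th step, in the original units.

Suppose the searcher has moved straight since the block began, apart from reflection at $0$. Then the cue at the site behind exceeds that at the site ahead by at least $L$. So each block reaches the target except with probability at most $3Le^{-L}$.

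Each block multiplies $S+L$ by $O(L^2)$, and the first is needed with probability at most $e^{-K/2}$. The blocks therefore add $o(1)$ to both the expected time and the expected consumption. Together with (11), this proves the claim. ∎
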